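# Estimating LASSO Risk with Unknown Design Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the $\ell_2$ risk $\|\widehat\theta-\theta_0\|_2^2$ of the LASSO from the observations $y=X\theta_0+w\in\mathbb R^n$ on which it was fitted. The rows of $X\in\mathbb R^{n\times p}$ are Gaussian with covariance $\Sigma$, and $n/p\to\delta$. For $p>n$, the estimator of Bayati, Erdogdu and Montanari and its later refinements take $\Sigma$ as an input. We construct an estimator that needs only an upper bound on $\|\Sigma\|$. It uses no sparsity, no sample splitting, and no structure in $\Sigma$ beyond a bounded condition number. It also applies to arbitrary convex penalties.

Its error is at most $n^{-\omega/2+\varepsilon}$, where $\omega\in(0,1]$ is an explicit function of $\delta$ and the condition number. For $\delta<1$ and any condition number above one, we prove that this exponent is optimal, even if the noise distribution is known. The construction rests on a new identity: weighting generalized cross-validation by the resolvent of $XX^T/n$ reveals how the error $\widehat\theta-\theta_0$ is spread over the eigenvalues of $\Sigma$.

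## 1 Introduction

Suppose that an unknown vector $\theta_0\in\mathbb R^p$ is observed through

$$y=X\theta_0+w, \tag{1.1}$$

where $X\in\mathbb R^{n\times p}$ has iid $\mathsf N(0,\Sigma)$ rows and the noise $w$ is independent of $X$. Given a convex penalty, let

$$\widehat\theta\in\operatorname{argmin}_\theta\Big\{\frac1{2n}\|y-X\theta\|^2+\operatorname{pen}(\theta)\Big\}. \tag{1.2}$$

The LASSO corresponds to $\operatorname{pen}(\theta)=\lambda\|\theta\|_1/\sqrt n$. We take $n/p\to\delta$, with $\|\theta_0\|$ and $\sigma^2\equiv\|w\|^2/n$ of order one. (Multiplying $\theta_0$ and $w$ by $\sqrt n$ gives the normalization of [BEM13], with the same $\lambda$.) In this regime the risk $\|\widehat\theta-\theta_0\|^2$ typically does not vanish. An estimate of it tells us how good the fit is and how to choose $\lambda$.

Bayati, Erdogdu and Montanari [BEM13, Theorem 4.2] obtained a consistent estimate for $\Sigma=I$. They applied Stein's risk formula to the pseudo-data $\widehat\theta^u=\widehat\theta+\Sigma^{-1}X^T(y-X\widehat\theta)/(n-\|\widehat\theta\|_0)$. Their Theorem 4.5 treats a general known $\Sigma$, assuming a conjecture on the normality of $\widehat\theta^u$.

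Much has been proved since. For $\Sigma=I$, consistency holds uniformly in $\lambda$ [MM21]. The distributional theory extends to correlated Gaussian designs [CMW23] and to independent non-Gaussian entries [HS23]. Bellec [Bel23] estimates $\|\Sigma^{1/2}(\widehat\theta-\theta_0)\|^2$ and $\sigma^2$ at rate $n^{-1/2}$, for strongly convex penalties and for the LASSO under sparsity. These estimates all require $\Sigma$. Without $\Sigma$, this line of work gives only the sum $\sigma^2+\|\Sigma^{1/2}(\widehat\theta-\theta_0)\|^2$, through generalized cross-validation (GCV). That sum does not determine the $\ell_2$ risk, and when $p>n$ the sample covariance cannot be inverted.

Unknown covariance has mostly been studied for fixed parameters. Verzelen and Gassiat [VG18] give impossibility results for the explained variance when $p$ is much larger than $n$. Kong and Valiant [KV18] estimate $\sigma^2$ consistently by polynomial approximation. Lu [Lu26] studies optimal estimation of linear functionals of $\theta_0$ in the proportional regime, and [Sem26] rules out the parametric rate for $\|\theta_0\|^2$. Our target depends on the data through a nonsmooth optimization problem, so these results do not apply to it. Cai and Guo [CG18] study the estimation of such losses in the sparse regime.

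We now describe our estimator. Put $K=XX^T/n$ and $r=(y-X\widehat\theta)/\sqrt n$. Let $J$ be the Jacobian of $y\mapsto y-X\widehat\theta$. For the LASSO, $J$ is the projection onto the orthogonal complement of the selected columns. For $\operatorname{Im}z>0$ define

$$G(z)=(K-z)^{-1},\quad m(z)=\frac{\operatorname{Tr}G(z)}n,\quad m_J(z)=\frac{\operatorname{Tr}(G(z)J)}n,\quad \widehat F(z)=\frac{m(z)\,r^TG(z)r}{m_J(z)^2}. \tag{1.3}$$

All of these are computed from the data. As $z\to\infty$, $\widehat F(z)$ tends to the GCV statistic.

Let $(\lambda_j,\phi_j)$ be the eigenpairs of $\Sigma$, let $\boldsymbol\delta_x$ be the unit mass at $x$, and set

$$\mu=\sigma^2\boldsymbol\delta_0+\sum_{j=1}^p\lambda_j\langle\phi_j,\widehat\theta-\theta_0\rangle^2\,\boldsymbol\delta_{\lambda_j}. \tag{1.4}$$

We prove that $\widehat F(z)$ is within $n^{-1/2+\varepsilon}$ of $\int(1+m(z)x)^{-1}\mu(dx)$. Thus GCV estimates the total mass of $\mu$, while $\widehat F$ estimates its Stieltjes transform. Since $\|\widehat\theta-\theta_0\|^2=\int_{x>0}x^{-1}\mu(dx)$, we fit a measure to $\widehat F$ and integrate $1/x$ against it.

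To our knowledge, this identity, the resulting risk estimator and the matching lower bound for the risk are new. Several of the tools come from earlier work.

- Fitting a measure to values of a Stieltjes transform follows [Kar08].
- The continuation step uses the classical two-constants argument [Ran95]. It is governed by the level curves of $n^{-1}\operatorname{Tr}(\Sigma^2|\Sigma-\zeta|^{-2})$, which also appear in [Lu26].
- Our change of variables is a form of the Kac–Rice formula, which was applied to convex empirical risks in [AMS25].
- Bounding the fluctuations in Stein's formula follows [BZ21], and deriving lower bounds by duality follows [PW19].

Section 2 evaluates the rate in two examples. Section 3 collects definitions and standard facts, and Section 4 states the results. The proofs are in Sections 5–7.

## 2 Examples

Both examples are designs simulated in [BEM13], with $\delta=1/2$. The numbers below are evaluations of Eq. (3.1); we report no simulations.

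If $\Sigma=I$, then $\mu=\sigma^2\boldsymbol\delta_0+\|\widehat\theta-\theta_0\|^2\boldsymbol\delta_1$. Given only that $\|\Sigma\|\le1$, our estimator attains the parametric rate up to an arbitrarily small power of $n$.

If $\Sigma$ is tridiagonal with entries $1$ and $0.4$, its spectrum lies in $[0.2,1.8]$ and $\omega\approx0.46$. The error is then at most about $n^{-0.23}$. No estimator has a better exponent uniformly over covariances with spectrum in this interval. For condition number $2$, the rate improves to about $n^{-0.39}$.

## 3 Background and Notations

### 3.1 Preliminaries and Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms. Transposes never involve complex conjugation.

**Definition 1.** Fix $\delta>0$, $0<a\le b$ and $M>1$. A sequence of instances with $n/p\to\delta$ is *admissible* if the following hold.

(a) The rows of $X$ are iid $\mathsf N(0,\Sigma)$ with $aI\preceq\Sigma\preceq bI$, and $\theta_0$ is deterministic.

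(b) The noise $w$ is independent of $X$, and $\sigma=\|w\|/\sqrt n\in[1/M,M]$.

(c) The penalty is deterministic, proper, closed and convex. For almost every $X$, the minimum in (1.2) is attained for all $y$. We take $\widehat\theta$ to be the minimizer of least norm.

(d) Almost surely, $y\mapsto y-X\widehat\theta$ is differentiable at the observed $y$.

If the bounds on $\sigma$ hold only on an event, our results apply conditionally on $w$ in that event.

The map in (d) is the $1$-Lipschitz gradient of a convex function. Hence $J$ is symmetric and $0\preceq J\preceq I$. Condition (d) is automatic when $w$ has a density. For the LASSO it holds for every $w$ satisfying (b), as we check in Section 5.

The constants $c,C>0$ depend only on $\delta,a,b,M$ and on $\varepsilon$ where it appears. The symbol $\widetilde O$ hides such constants and powers of $\log n$.

A statement holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability at most $n^{-D}$ for large $n$, uniformly over admissible $\theta_0,\Sigma,w$ and penalties. It holds w.o.p. *on an event* if the same bound applies to the probability that the event occurs and the statement fails.

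### 3.2 The Rate Exponent

For $0<\rho<1$, let $\omega_\rho$ be the continuous function on the closed unit disc that equals $0$ on $[0,\rho]$, equals $1$ on the unit circle, and is harmonic elsewhere. For $t\in[\rho,1]$,

$$\omega_\rho(t)=\frac{E_\rho(t)}{E_\rho(1)},\qquad E_\rho(t)=\int_\rho^t\frac{dx}{\sqrt{x(x-\rho)(1-\rho x)}}. \tag{3.1}$$

Indeed, $E_\rho$ is the Schwarz–Christoffel map of the upper half-plane onto a rectangle. By reflection, its real part is bounded and harmonic off the slits $[0,\rho]$ and $[1/\rho,\infty)$, and constant on each slit. Inversion in the unit circle exchanges the slits, so this real part is constant on the circle.

We define

$$\omega=\omega(\delta,a/b)\equiv\omega_\rho(\sqrt\delta),\qquad \rho=(1-a/b)\sqrt\delta, \tag{3.2}$$

when $\delta<1$ and $a<b$, and $\omega=1$ otherwise. By (3.1), the quantity (3.2) is continuous and lies in $(0,1)$. It tends to $1$ when either $\delta\uparrow1$ or $a/b\uparrow1$ with the other held fixed.

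### 3.3 Gaussian Inequalities and Stein's Formula

Let $\xi\sim\mathsf N(0,I_N)$ and $k\ge2$. There are constants $C_k$, independent of $N$, such that

$$\|f(\xi)-\mathbb Ef\|_{L^k}\le C_k\big\|\,\|\nabla f\|\,\big\|_{L^k} \tag{3.3}$$

for smooth $f$. If $f$ is $L$-Lipschitz, then

$$\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/2},\qquad \mathbb P(|f-\mathbb Ef|>x)\le2e^{-x^2/(2L^2)}. \tag{3.4}$$

See [Pis86, Led01]. For Lipschitz $\phi:\mathbb R^N\to\mathbb R^N$, Meyer's inequality [Nua06, Proposition 1.5.8] bounds the fluctuation in Stein's formula:

$$\|\xi^T\phi(\xi)-\operatorname{div}\phi(\xi)\|_{L^k}\le C_k\Big(\|\mathbb E\phi\|+\big\|\,\|\nabla\phi\|_F\big\|_{L^k}\Big). \tag{3.5}$$

Finally, for $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [DS01].

## 4 Main Results

### 4.1 Risk Estimation with Unknown Covariance

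Define

$$\mathcal Z=\{z\in\mathbb C:\ |z|\le\log n,\ \operatorname{Im}z\ge1/\log n\},\qquad \mathcal G=\{\|\widehat\theta-\theta_0\|\le M,\ \operatorname{Tr}J\ge n/M\}.$$

The event $\mathcal G$ says that the error is bounded and that the fit leaves a positive fraction of residual degrees of freedom.

**Theorem 4.1.** *For every admissible sequence and every $\varepsilon>0$, w.o.p. on $\mathcal G$,*

$$\sup_{z\in\mathcal Z}\Big|\widehat F(z)-\int\frac{\mu(dx)}{1+m(z)x}\Big|\le n^{-1/2+\varepsilon}. \tag{4.1}$$

This leads to the following estimators.

**Definition 2.** Fix $\varepsilon\in(0,1/2)$. A finite nonnegative measure on $[0,b]$ is *compatible* if it satisfies (4.1) in place of $\mu$. Let $\widehat a$ be the largest number in $[0,b]$ such that some compatible measure has no mass in $(0,\widehat a)$, and let $\widehat\mu$ be such a measure. Set

$$\widehat R=\int_{x>0}x^{-1}\,\widehat\mu(dx),\qquad \widehat\sigma^2=\widehat\mu(\{0\}).$$

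If no measure is compatible, or if $\widehat a=0$, set both to zero.

The largest $\widehat a$ exists for large $n$. At $z=2ib$ we have $\operatorname{Re}(1+m(z)x)^{-1}\ge2/3$ on $[0,b]$, so compatible measures have bounded mass and form a weakly compact set. For a given gap, finding a compatible measure is a convex feasibility problem. The definition does not involve $\Sigma$, $a$ or $M$.

**Theorem 4.2.** *For every admissible sequence, w.o.p. on $\mathcal G$,*

$$\big|\widehat R-\|\widehat\theta-\theta_0\|^2\big|+|\widehat\sigma^2-\sigma^2|\le n^{-\omega/2+2\varepsilon}. \tag{4.2}$$

For the LASSO, the restriction to $\mathcal G$ can be removed.

**Corollary 4.3.** *Assume (a) and (b) of Definition 1, and $\|\theta_0\|\le M$. Let $\Lambda\subset[1/M,\infty)$ be a deterministic set of at most $n^M$ points. Then w.o.p. the LASSO satisfies (4.2) for all $\lambda\in\Lambda$. Consequently, any minimizer $\widehat\lambda$ of $\widehat R$ over $\Lambda$ satisfies, w.o.p.,*

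$$\|\widehat\theta(\widehat\lambda)-\theta_0\|^2\le\min_{\lambda\in\Lambda}\|\widehat\theta(\lambda)-\theta_0\|^2+2n^{-\omega/2+2\varepsilon}.$$

**Remark 1.** For $\varepsilon<\omega/4$, the Borel–Cantelli lemma gives almost sure consistency. This is the conclusion of Theorems 4.2 and 4.5 of [BEM13], now with a rate and without knowledge of $\Sigma$. The bound for $\widehat\sigma^2$ is a by-product, since the noise level can be estimated without fitting $\widehat\theta$ [KV18].

**Remark 2.** The proof is unchanged if $b$ in Definition 2 is replaced by a statistic $\widehat b$ with $\|\Sigma\|\le\widehat b\le b$ w.o.p. The choice $\widehat b=2\|K\|$ qualifies once $b$ is multiplied by $2(2+\delta^{-1/2})^2$. A polynomial rate is therefore available even when no bound on $\Sigma$ is supplied.

### 4.2 A Matching Lower Bound

The exponent cannot be improved, for the LASSO or for any other bounded estimator of $\theta_0$.

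**Theorem 4.4.** *Let $\delta<1$, $a<b$ and $w\sim\mathsf N(0,I_n)$. Let $\mathcal P=\{(\theta_0,\Sigma):\|\theta_0\|\le1,\ aI\preceq\Sigma\preceq bI\}$. Let $\widetilde\theta(X,y)$ be an estimator whose norm is bounded in probability, uniformly over $\mathcal P$. Then for every statistic $\widetilde R(X,y)$ and every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P}\ \mathbb P\Big(\big|\widetilde R-\|\widetilde\theta-\theta_0\|^2\big|\ge n^{-\omega/2-\varepsilon}\Big)\ge\frac12.$$

The proof of Corollary 4.3 shows that the LASSO is bounded in this sense for any $\lambda\ge1/M$, even a data-dependent one.

# Supplementary Material

## 5 Proof of Main Results

Condition on $w$. Replacing $(X,w)$ by $(OX,Ow)$, with $O$ an independent Haar orthogonal matrix, leaves $\widehat\theta$, $m$, $\widehat F$ and $\operatorname{Tr}J$ unchanged. We may therefore assume that $w=\sigma'\xi$, where $\xi\sim\mathsf N(0,I_n)$ is independent of $X$ and $\sigma'=\sigma\sqrt n/\|\xi\|$.

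Put $d=p+1$, $h=\widehat\theta-\theta_0$, $\bar w=w/\sqrt n$, and

$$Y=\frac1{\sqrt n}\big[X\Sigma^{-1/2},\ \xi\big],\qquad \Sigma_0=\operatorname{diag}(\Sigma,0),\qquad v_*=(-\Sigma^{1/2}h,\ \sigma')\in\mathbb R^d.$$

The entries of $Y$ are iid $\mathsf N(0,1/n)$. With $e_d$ the last basis vector,

$$K=Y\Sigma_0Y^T,\qquad r=Yv_*,\qquad \bar w=\sigma'Ye_d.$$

Let $C_0=2+\delta^{-1/2}$, so that $\|Y\|\le C_0$ w.o.p.

For $z\in\mathcal Z$, put $\bar m=\mathbb E\,m(z)$ and $B=(I+\bar m\Sigma_0)^{-1}$. We always have $\|G\|\le\log n$, and

$$\operatorname{Im}G=(\operatorname{Im}z)\,|K-z|^{-2}\succeq c(\log n)^{-3}I\quad\text{when }\|Y\|\le C_0. \tag{5.1}$$

For real $x$ we have $|1+mx|\ge\operatorname{Im}m/|m|$, and likewise for $\bar m$. Hence $1/|\bar m|$ and $\|B\|$ are $\widetilde O(1)$. So is $\sup_x|1+mx|^{-1}$ when $\|Y\|\le C_0$.

We write $U\approx V$ if, for every $\varepsilon>0$, we have $|U-V|\le n^{-1/2+\varepsilon}$ w.o.p., with probability bounds uniform in $z\in\mathcal Z$. For example, $\sigma'\approx\sigma$. For an orthogonal projection $P$ on $\mathbb R^d$, let $\mathsf W(P)$ be the law of $W^TW$, where $W$ has $n-1$ iid $\mathsf N(0,P/n)$ rows.

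We use three lemmas, which are proved in Section 6. The first is a standard form of the Marchenko–Pastur law.

**Lemma 5.1.** *(a) We have $m\approx\bar m$ and $1+z\bar m=\bar m\operatorname{Tr}(\Sigma_0B)/n+\widetilde O(1/n)$.*

*(b) Let $P$ have rank $d-1$, let $\mathcal W\sim\mathsf W(P)$, and put $L=-z(\mathcal W\Sigma_0-z)^{-1}$. Uniformly over $P$ and over deterministic $x,x'\in\mathbb C^d$ of norm $\widetilde O(1)$,*

$$x^T(I+\bar mP\Sigma_0)Lx'\approx x^Tx'.$$

**Lemma 5.2.** *On $\{\|h\|\le M\}$,*

$$\bar w^TGr\approx\sigma^2m_J,\qquad \bar w^Tr\approx\sigma^2\operatorname{Tr}J/n.$$

**Lemma 5.3.** *On $\{\|h\|\le M\}$,*

$$(\bar w^TGr)^2\;v_*^TBv_*\approx\sigma^4\,\bar m\,r^TGr,\qquad \bar w^Tr\approx\sigma^2\|r\|/\|v_*\|.$$

*Proof of Theorem 4.1.* Let $F(z)=\int(1+mx)^{-1}\mu(dx)$. On $\mathcal G$, Lemma 5.1(a) gives

$$v_*^TBv_*=\sigma'^2+h^T\Sigma(I+\bar m\Sigma)^{-1}h\approx F(z).$$

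Substituting Lemma 5.2 into Lemma 5.3 and dividing by $\sigma^4$, we obtain $m_J^2F\approx m\,r^TGr$.

On $\mathcal G\cap\{\|Y\|\le C_0\}$, both sides are $\widetilde O(1)$-Lipschitz on $\mathcal Z$. A union bound over a $1/n$-net therefore makes the estimate simultaneous in $z$. The same argument applies to $m\approx\bar m$.

Finally, (5.1) and $J\succeq0$ give $|m_J|\ge c(\log n)^{-3}\operatorname{Tr}J/n$. On $\mathcal G$ we can thus divide by $m_J^2$. ☐

*Proof of Theorem 4.2.* Put $\eta_n=n^{-1/2+\varepsilon}$. We work on the part of $\mathcal G$ where (4.1) holds and $\sup_{\mathcal Z}|m-\bar m|\le\eta_n$.

There $\mu$ is compatible and has no mass in $(0,a)$, so $\widehat\mu$ is supported on $\{0\}\cup[a,b]$. Evaluating at $z=2ib$ shows that $\widehat\mu$ has mass at most $C$. The function

$$f(\zeta)=\widehat\sigma^2-\sigma^2+\int_{[a,b]}\frac{\zeta}{\zeta-x}\,(\widehat\mu-\mu)(dx)$$

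is analytic off $[a,b]$ and is bounded, uniformly in $n$, on compact subsets of that domain. It satisfies

$$f(0)=\widehat\sigma^2-\sigma^2,\qquad f'(0)=\|h\|^2-\widehat R,\qquad |f(-1/m(z))|\le2\eta_n\quad(z\in\mathcal Z). \tag{5.2}$$

If $\varepsilon\ge\omega$, boundedness already gives (4.2). Assume $\varepsilon<\omega$ and put $\varepsilon'=\varepsilon/4$. Choose $\delta_1<\min(\delta,1)$ and $a_1<a$ with $\omega(\delta_1,a_1/b)>\omega-\varepsilon'$. Let $\Gamma$ be the circle $|\zeta-b|=b/\sqrt{\delta_1}$.

*Step 1: $f$ is small on $\Gamma$ away from the real axis.* Define

$$z_n(\zeta)=\zeta+\frac1n\operatorname{Tr}\big(\zeta\Sigma(\zeta-\Sigma)^{-1}\big),\qquad T(\zeta)=\frac1n\operatorname{Tr}\big(\Sigma^2|\zeta-\Sigma|^{-2}\big).$$

Direct calculation and the Cauchy–Schwarz inequality give

$$\operatorname{Im}z_n(\zeta)=(1-T(\zeta))\operatorname{Im}\zeta,\qquad |z_n(\zeta)-z_n(\zeta')|\ge\big(1-\sqrt{T(\zeta)T(\zeta')}\big)|\zeta-\zeta'|. \tag{5.3}$$

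For $\zeta\in\Gamma$ and $x\in[0,b]$,

$$|\zeta-x|\ge b/\sqrt{\delta_1}-(b-x)\ge x/\sqrt{\delta_1}.$$

Hence $T(\zeta)\le\delta_1p/n\le1-c$.

Fix $c_1>0$, and take $\zeta\in\Gamma$ with $\operatorname{Im}\zeta\ge c_1$. Then $z=z_n(\zeta)$ lies in a fixed compact subset of the upper half-plane, so $z\in\mathcal Z$ for large $n$.

Let $\zeta'=-1/\bar m(z)$, which has positive imaginary part. Lemma 5.1(a) says that $z_n(\zeta')=z+\widetilde O(1/n)$. The first relation in (5.3) then gives $T(\zeta')<1$, and the second gives $|\zeta-\zeta'|=\widetilde O(1/n)$.

It follows that $|\zeta+1/m(z)|\le C\eta_n$. By (5.2), $|f(\zeta)|\le C\eta_n$, with $C$ depending on $c_1$. The same bound holds at the conjugate point.

*Step 2: continuation to the origin.* Use the variable $t=\sqrt{\delta_1}(1-\zeta/b)$. It sends $\Gamma$ to the unit circle, the origin to $t_0=\sqrt{\delta_1}$, and $[a,b]$ into $[0,\rho]$, where $\rho=(1-a_1/b)t_0$.

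Let $\omega'$ be the Poisson integral of a continuous $[0,1]$-valued function on the unit circle that equals $1$ near $\pm1$. Choose its support so small that $\omega'(t_0)<\varepsilon'$. We claim that on the boundary of $\{|t|<1:\omega_\rho(t)>\varepsilon'\}$,

$$\log|f|\le\log C+(\omega_\rho-\varepsilon'-\omega')\log\eta_n. \tag{5.4}$$

Where the bracket is nonpositive, this follows from the boundedness of $f$. The remaining boundary points lie on the unit circle at a fixed distance from $\pm1$. There the bracket is at most $1$, and Step 1 applies.

Since $\log|f|$ is subharmonic, (5.4) holds in the interior as well. On a fixed disc about $t_0$, the bracket exceeds $\omega-\varepsilon$. Returning to the variable $\zeta$, Cauchy's estimate gives

$$|f(0)|+|f'(0)|\le C\eta_n^{\omega-\varepsilon}\le n^{-\omega/2+2\varepsilon}$$

for large $n$. Together with (5.2), this proves the theorem. ☐

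*Proof of Corollary 4.3.* For almost every $X$, the LASSO is unique for all $y$, and the columns in its support $S$ are linearly independent [Tib13]. The signed support partitions $\mathbb R^n$ into finitely many polyhedral sets. On each of them the residual is affine in $y$, and its linear part is the projection onto the orthogonal complement of these columns.

The boundaries of these sets lie in finitely many hyperplanes. They have probability zero, because $w$ is uniform on a sphere. So the sequence is admissible and $\operatorname{Tr}J=n-|S|$. It remains to show that $\mathcal G$ holds w.o.p. with a larger constant $M$.

Let $A=X/\sqrt n$, and let $k=\lfloor cn\rfloor$ with $c$ small. By [DS01] and a union bound, w.o.p. $\|A\|\le C$ and $\|Ax\|\ge\sqrt a\|x\|/2$ for all $k$-sparse $x$. Comparing the cost at $\widehat\theta$ with the cost at $0$ gives $\|Ah\|\le C$ and $\|h\|_1\le C\sqrt n$.

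Write $h=h'+h''$, where $h'$ keeps the $k$ entries of largest magnitude. Then

$$\|h''\|\le\|h\|_1/\sqrt k\le C,\qquad \|h'\|\le C(\|Ah\|+\|Ah''\|)\le C.$$

Thus $\|h\|\le C$, simultaneously for all $\lambda\ge1/M$.

The stationarity condition gives $\lambda^2|S|/n\le\|A^Tr\|^2\le C\|r\|^2$. The second relations in Lemmas 5.2 and 5.3 now yield

$$1-|S|/n\approx\|r\|/\|v_*\|\ge c\sqrt{|S|/n}.$$

This forces $\operatorname{Tr}J\ge c'n$ w.o.p. Theorem 4.2 and a union bound over $\Lambda$ complete the proof. ☐

## 6 Proof of Auxiliary Lemmas

### 6.1 Proof of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* For (a), take $W=Y$ and $P=I$. For (b), let $W$ be $YP$ with its last row deleted. In both cases put $G_W=(W\Sigma_0W^T-z)^{-1}$ and $\Xi=W^TG_WW$.

Consider $m$ and $x^T\Xi x'$ as functions of $\sqrt nY$. Their gradients have norms $\widetilde O(1/n)$ and $\widetilde O(n^{-1/2})$, respectively, times a polynomial in $\|Y\|$. By (3.3), for each fixed $k$,

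$$\|m-\bar m\|_{L^k}=\widetilde O(1/n),\qquad \|x^T(\Xi-\mathbb E\Xi)x'\|_{L^k}=\widetilde O(n^{-1/2}). \tag{6.1}$$

After padding with zeros, $W\Sigma_0W^T$ differs from $K$ by a matrix of bounded rank. By interlacing, $\operatorname{Tr}G_W/n=m+\widetilde O(1/n)$.

Gaussian integration by parts in the first factor $W^T$ gives

$$\mathbb E\Xi=\frac1nP\,\mathbb E\Big[\operatorname{Tr}(G_W)(I-\Sigma_0\Xi)-\Sigma_0W^TG_W^2W\Big].$$

Hence, in operator norm,

$$(I+\bar mP\Sigma_0)\,\mathbb E\Xi=\bar mP+\widetilde O(1/n). \tag{6.2}$$

In case (a), this reads $\mathbb E\Xi=\bar mB+\widetilde O(1/n)$. The claim follows from $\operatorname{Tr}(\Sigma_0\Xi)/n=1+zm$.

In case (b), $L=I-\Xi\Sigma_0$. So (6.2) gives $(I+\bar mP\Sigma_0)\mathbb EL=I+\widetilde O(1/n)$, and (6.1) completes the proof. ☐

*Proof of Lemma 5.2.* Fix $X$. Let $\phi(\xi)$ be the value of $Gr$ when $\bar w=\sigma\xi/\max(\|\xi\|,\sqrt n/2)$. The map $\bar w\mapsto r$ is $1$-Lipschitz, so

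$$\|\nabla\phi\|_F\le2\sigma\|G\|,\qquad \|\mathbb E[\phi\mid X]\|\le\|G\|(\|r\|+2\sigma).$$

When $\|\xi\|>\sqrt n/2$, the chain rule gives

$$\operatorname{div}\phi=\frac{\sigma}{\|\xi\|}\operatorname{Tr}\Big(GJ\Big(I-\frac{\xi\xi^T}{\|\xi\|^2}\Big)\Big).$$

Apply (3.5), conditionally on $X$, to the real and imaginary parts of $\phi$, and multiply by $\sigma/\|\xi\|$. On $\{\|h\|\le M\}$ we have $\|r\|\le C$ w.o.p., and therefore

$$\bar w^TGr\approx\sigma^2\operatorname{Tr}(GJ)/\|\xi\|^2\approx\sigma^2m_J.$$

Replacing $G$ by $I$ proves the second claim. ☐

### 6.2 A Gaussian Comparison for the Pseudo-data

For $v\in\mathbb R^d$ with $Yv\ne0$, define

$$\tau=\|v\|,\qquad \hat v=v/\tau,\qquad P=I-\hat v\hat v^T,\qquad \alpha=\|Y\hat v\|,\qquad u=Y\hat v/\alpha,$$

$$s=Y^Tu,\qquad g=s-\hat v,\qquad \mathcal W=Y^TY-ss^T.$$

Note that $\alpha=s^T\hat v$ and $Y^TYv=\tau\alpha s$. At $v=v_*$, the first $p$ coordinates of $g$ equal $\Sigma^{1/2}(\widehat\theta^u-\theta_0)/\tau$, where the pseudo-data $\widehat\theta^u$ are formed with denominator $n\alpha$.

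For a fixed $v$, the variables $\alpha$, $Ps$ and $\mathcal W$ are independent, and

$$n\alpha^2\sim\chi_n^2,\qquad Ps\sim\mathsf N(0,P/n),\qquad \mathcal W\sim\mathsf W(P). \tag{6.3}$$

The next lemma shows that at a minimizer we may still treat $g$ as Gaussian and $\mathcal W$ as a fresh Wishart matrix, at the cost of a polynomial factor. This factor does not depend on the penalty.

Let $\varphi$ be the density of $\mathsf N(0,I_d/n)$. Let $\mathcal R$ be the set of pairs $(v,s)$ with $1/n\le\tau\le n$, $\alpha\ge1/n$ and $\|s\|\le C_0$.

**Lemma 6.1.** *Let $\Phi:\mathbb R^d\to\mathbb R$ be $C^2$ and strongly convex. Let $\ell\in\mathbb R^d$ be independent of $Y$ and have a density. Let $v$ minimize $\frac12\|Yv\|^2+\Phi(v)-\ell^Tv$, and put $H=(Y^TY+\nabla^2\Phi(v))^{-1}$. Suppose that Borel sets $\mathcal B$ and $\mathcal E$ satisfy:*

*(i) the $1/n$-neighborhood of $\mathcal B\subset\mathbb R^d$ has $\varphi$-probability at most $\eta$;*

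*(ii) for each fixed $(v,s)\in\mathcal R$ and $\mathcal W\sim\mathsf W(P)$, we have $\mathbb P((v,s,\mathcal W)\in\mathcal E)\le\eta^2$.*

*Let $\mathbb 1_{\rm bad}$ indicate that $(v,s)\in\mathcal R$ and that either $g\in\mathcal B$ or $(v,s,\mathcal W)\in\mathcal E$. Then, at the minimizer,*

$$\mathbb E\big[(1+\operatorname{Tr}H)\,\mathbb 1_{\rm bad}\big]\le n^C\eta$$

*for large $n$, uniformly in $\Phi$ and in the law of $\ell$.*

*Proof. Step 1: change of variables.* Write $D=\nabla^2\Phi(v)$. For each $Y$, the map $v\mapsto\ell=Y^TYv+\nabla\Phi(v)$ is a $C^1$ diffeomorphism of $\mathbb R^d$, with Jacobian $\det(Y^TY+D)$.

Change variables from $\ell$ to $v$. Then, for each fixed $v$, condition on $Y^TYv$, whose density we denote by $p_v$. By (6.3) and Fubini's theorem, the expectation in the lemma is the average over $\ell$ of

$$\int p_v(\ell-\nabla\Phi(v))\ \mathbb E_{\mathcal W\sim\mathsf W(P)}\Big[(1+\operatorname{Tr}H)\det(ss^T+\mathcal W+D)\,\mathbb 1_{\rm bad}\Big]\,dv. \tag{6.4}$$

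Here $H=(ss^T+\mathcal W+D)^{-1}$. Wherever the density is nonzero, $s$ and $\alpha>0$ are determined by $\tau\alpha s=\ell-\nabla\Phi(v)$ and $\alpha=s^T\hat v$. We bound (6.4) for every $\ell$.

*Step 2: the density.* The map $(\alpha,Ps)\mapsto\tau\alpha s$ has Jacobian $2(\tau\alpha)^d$. The density of $\alpha$ is $2(n/2)^{n/2}\alpha^{n-1}e^{-n\alpha^2/2}/\Gamma(n/2)$. Also, $\|g\|^2=(\alpha-1)^2+\|Ps\|^2$. Stirling's bound therefore gives

$$p_v(\tau\alpha s)\le C\alpha^{n-1}e^{n(1-\alpha)}(\tau\alpha)^{-d}\varphi(g). \tag{6.5}$$

*Step 3: the determinant.* Put $D'=D+n^{-4}I$. For $N\succ0$ and $x>0$ we have $(1+x\operatorname{Tr}N^{-1})\det N\le\det(N+xI)$. Combining this with the rank-one determinant formula gives, on $\mathcal R$,

$$(1+\operatorname{Tr}H)\det(ss^T+\mathcal W+D)\le Cn^8\det(\mathcal W+D'). \tag{6.6}$$

Let $\gamma_j\ge0$ be the eigenvalues of $D'^{-1/2}PD'^{-1/2}$, and let $Z$ be an $(n-1)\times d$ standard Gaussian matrix. Expansion in principal minors gives

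$$\det(\mathcal W+D')\overset{\rm d}=\det D'\sum_{T\subseteq[d]}\Big(\prod_{j\in T}\gamma_j\Big)\det(Z_T^TZ_T/n).$$

Terms with $|T|\ge n$ vanish. For $|T|=k<n$, the variable $\det(Z_T^TZ_T)$ is a product of independent $\chi^2_{n-1},\dots,\chi^2_{n-k}$ variables. Since $\|\chi_j^2\|_{L^2}\le j+1$,

$$\|\det(Z_T^TZ_T/n)\|_{L^2}\le\frac{n!}{(n-k)!\,n^k}=\frac{n!}{n^n}\,\frac{(n\alpha)^{n-k}}{(n-k)!}\,\alpha^{k-n}\le e\sqrt n\,e^{n(\alpha-1)}\alpha^{k-n}.$$

Summing over $T$ and using $P\preceq I$, we obtain

$$\|\det(\mathcal W+D')\|_{L^2}\le e\sqrt n\,e^{n(\alpha-1)}\alpha^{-n}\det(D'+\alpha I). \tag{6.7}$$

The exponential factors in (6.5) and (6.7) cancel. By (6.6), the Cauchy–Schwarz inequality and (ii), the integral (6.4) is at most

$$n^C\int_{(v,s)\in\mathcal R}\big(\mathbb 1\{g\in\mathcal B\}+\eta\big)\,\varphi(g)\,\frac{\det(D'+\alpha I)}{(\tau\alpha)^d}\,dv. \tag{6.8}$$

*Step 4: a second change of variables.* Divide the range of $(\tau,\alpha)$ into at most $n^C$ cells, on each of which both coordinates vary by a factor of at most $1+n^{-3}$. Fix a point $(\tau_0,\alpha_0)$ in a cell, and define

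$$g_0(v)=\frac{\ell-\nabla\Phi(v)-\alpha_0v}{\tau_0\alpha_0}.$$

By convexity, $g_0$ is injective. Its Jacobian has absolute value $\det(D+\alpha_0I)/(\tau_0\alpha_0)^d$.

On the cell, $g_0=\frac{\tau\alpha}{\tau_0\alpha_0}s-\frac{\tau}{\tau_0}\hat v$. Hence $\|g-g_0\|\le Cn^{-3}$ and $\varphi(g)\le C\varphi(g_0)$. The last factor in (6.8) is at most $(1+Cn^{-3})^d\le C$ times the Jacobian of $g_0$.

Changing variables to $g_0$ and using (i), we see that each cell contributes at most $C\eta$ to the integral. Summing over the cells completes the proof. ☐

### 6.3 Proof of Lemma 5.3

Fix $z\in\mathcal Z$ and $\varepsilon>0$. In the notation of Section 6.2, define

$$\mathcal D(Y,v)=|g_d|+\Big|(e_d^TY^TGu)^2\,\hat v^TB\hat v-\bar m\,\hat v_d^2\,u^TGu\Big|.$$

We will show that $\mathcal D(Y,v_*)$ is small unless the residual is negligible.

*Step 1: exceptional sets.* Put $\eta'=n^{-1/2+\varepsilon/2}$. Let $\mathcal B$ be the set of $g$ with $\|g\|\le C_0+1$ and

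$$|g_d|+|g^T\Sigma_0Bg-\operatorname{Tr}(\Sigma_0B)/n|>\eta'.$$

Let $q=-z(\mathcal W\Sigma_0-z)^{-1}s$. Let $\mathcal E$ be the set of triples $(v,s,\mathcal W)$ for which

$$\big|x^TB\big((I+\bar mP\Sigma_0)q-s\big)\big|>\eta'\quad\text{for some }x\in\{e_d,\ \Sigma_0\hat v,\ \Sigma_0g\}.$$

By (3.3) and Lemma 5.1(b), the hypotheses of Lemma 6.1 hold with $\eta$ smaller than any fixed power of $1/n$.

*Step 2: the identity outside these sets.* Suppose that $\|Y\|\le C_0$, $g\notin\mathcal B$ and $(v,s,\mathcal W)\notin\mathcal E$. Write $\simeq$ for equality up to $\widetilde O(\eta')$, and put

$$\kappa=1+\bar m\,\hat v^T\Sigma_0q,\qquad N=s^T\Sigma_0q-z.$$

The representation $L=I-\Xi\Sigma_0$ from Section 6.1 shows that $\|q\|$ and $|\kappa|$ are $\widetilde O(1)$.

We have $Y^TGu=(Y^TY\Sigma_0-z)^{-1}s$. The Sherman–Morrison formula, followed by $1+z\,u^TGu=s^T\Sigma_0Y^TGu$, gives

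$$Y^TGu=q/N,\qquad u^TGu=1/N. \tag{6.9}$$

In particular, $1/|N|\le\log n$.

Since $(I+\bar mP\Sigma_0)q-s=B^{-1}q-g-\kappa\hat v$, the three vectors $x$ above satisfy

$$x^Tq\simeq x^TB(g+\kappa\hat v).$$

Taking $x=e_d$ and using $Be_d=e_d$ gives $q_d\simeq\kappa\hat v_d$.

Taking $x=\Sigma_0\hat v$ and using $\bar m\Sigma_0B=I-B$ gives

$$1+\bar m\,\hat v^T\Sigma_0Bg\simeq\kappa\,\hat v^TB\hat v.$$

Finally, take $x=\Sigma_0g$. Since $g\notin\mathcal B$, Lemma 5.1(a) gives $\bar m\,g^T\Sigma_0Bg\simeq1+z\bar m$. Therefore

$$\bar mN=\kappa-1+\bar m\,g^T\Sigma_0q-z\bar m\simeq\kappa\big(1+\bar m\,g^T\Sigma_0B\hat v\big)\simeq\kappa^2\,\hat v^TB\hat v.$$

By (6.9), the second term of $\mathcal D$ equals $|N|^{-2}\,|q_d^2\,\hat v^TB\hat v-\hat v_d^2\,\bar mN|$, which is $\widetilde O(\eta')$. Thus $\mathcal D\le n^{-1/2+\varepsilon}$ for large $n$.

*Step 3: uniformity in the last coordinate.* The last coordinate $\sigma'$ of $v_*$ depends on $Y$, so we need a bound along a path of penalties. Define

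$$\Psi(Y,v)=\mathbb 1\{\|Y\|\le C_0\}\,\Big(\min\big\{1,\ \mathcal D-n^{-1/2+\varepsilon},\ \tau-n^{-1},\ n-\tau,\ \alpha-n^{-1}\big\}\Big)_+,$$

with $\Psi=0$ when $Yv=0$. This function is continuous in $v$. It is also $n^C$-Lipschitz in $v$, because $\|Yv\|\ge n^{-2}$ on its support. By Step 2, $\mathbb 1\{\Psi>0\}\le\mathbb 1_{\rm bad}$.

Take $\Phi$ and $\ell$ as in Lemma 6.1. For $t\in[\sigma/2,2\sigma]$, let $v_t$ and $H_t$ be the minimizer and inverse Hessian for the translated penalty $\Phi(\cdot-te_d)$. Implicit differentiation gives

$$\dot v_t=e_d-H_tY^TYe_d.$$

So $\|\dot v_t\|\le C(1+\operatorname{Tr}H_t)$ when $\|Y\|\le C_0$.

The supremum of $t\mapsto\Psi(Y,v_t)$ is at most its average plus its total variation. Its derivative vanishes almost everywhere on its zero set. Lemma 6.1 therefore gives

$$\mathbb E\sup_t\Psi(Y,v_t)\le n^C\int_{\sigma/2}^{2\sigma}\mathbb E\big[(1+\operatorname{Tr}H_t)\,\mathbb 1\{\Psi(Y,v_t)>0\}\big]\,dt\le n^{C'}\eta. \tag{6.10}$$

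*Step 4: removing smoothness and curvature.* The bound (6.10) is uniform in $\Phi$ and in the law of $\ell$. We extend it to $\ell=0$ and any proper, closed, strongly convex $\Phi$.

Write $\Phi=\Phi_0+\beta\|\cdot\|^2$, with $\Phi_0$ convex and $\beta>0$. Approximate $\Phi_0$ by mollified Moreau envelopes, and let $\ell\to0$. The costs epi-converge and are uniformly strongly convex, so their minimizers converge for every $(Y,t)$. Fatou's lemma preserves (6.10).

Apply this to

$$\Phi(v)=\begin{cases}\operatorname{pen}(\theta)+\beta\|\theta\|^2&\text{if }v=(\Sigma^{1/2}(\theta_0-\theta),\,0),\\ +\infty&\text{if }v_d\ne0.\end{cases}$$

At $t=\sigma'$, the problem is (1.2) with an added term $\beta\|\theta\|^2$. As $\beta\downarrow0$, its solution tends to the least-norm minimizer, so $v_{\sigma'}\to v_*$. Also, $\sigma'\in[\sigma/2,2\sigma]$ w.o.p. Fatou's lemma and Markov's inequality now give $\Psi(Y,v_*)\le1/n$ w.o.p.

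On $\{\|h\|\le M\}$ we have $c\le\tau\le C$ w.o.p. at $v=v_*$, so one of two cases occurs.

- If $\alpha\le2/n$, then $\|r\|\le C/n$, and both claims of the lemma are immediate.
- Otherwise $\mathcal D(Y,v_*)\le2n^{-1/2+\varepsilon}$. Multiply the first term of $\mathcal D$ by $\sigma'\|r\|$ and the second by $\sigma'^2\tau^2\|r\|^2$. Both claims follow from $r=\|r\|u$, $\bar w=\sigma'Ye_d$, $\hat v_d=\sigma'/\tau$ and $\sigma'\approx\sigma$. ☐

## 7 Proof of the Lower Bound

We construct two priors that produce nearly the same law of the data and nearly the same posterior mean of $\theta_0$. Their posterior variances differ on the null space of $X$. Both priors will have $\|\theta_0\|\to0$ in probability, so by rescaling we may assume $b=1$.

Put $t_0=\sqrt\delta$, $\rho=(1-a)t_0$, and

$$\mathsf z(t)=1+\delta^{-1}-(t+t^{-1})/t_0.$$

This function maps the unit disc conformally onto the complement, in the Riemann sphere, of $I_0=[(t_0^{-1}-1)^2,(t_0^{-1}+1)^2]$. On $(0,t_0]$ it increases from $-\infty$ to $0$.

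Choose $\rho_1\in(0,\rho)$ and $t_1\in(t_0,1)$ such that

$$\bar\omega\equiv\omega_{\rho_1/t_1}(t_0/t_1)<\omega+\varepsilon.$$

Note that $\bar\omega<1$. Choose a compact interval $\mathcal I\subset(0,\infty)$ that contains $I_0$ in its interior and is disjoint from $\mathsf z(\{|t|\le t_1\})$.

Put $\beta_*=-1/\mathsf z(\rho_1)$. For a signed measure $\nu$ on $[0,\beta_*]$, let $\|\nu\|$ be its total variation, and set

$$f_\nu(x)=\int\frac{\beta}{1+\beta x}\,\nu(d\beta).$$

**Lemma 7.1.** *For all small $\eta>0$, there is a $\nu$ with $\|\nu\|\le1$, $\|f_\nu\|_{C^1(\mathcal I)}\le\eta$ and $f_\nu(0)\ge c\eta^{\bar\omega}$.*

*Proof.* Let $\Delta$ be the supremum of $f_\nu(0)$ under the two constraints. Then $\Delta$ is the norm of the functional $(\nu,f_\nu)\mapsto f_\nu(0)$ with respect to $\max(\|\nu\|,\|f_\nu\|_{C^1(\mathcal I)}/\eta)$. By the Hahn–Banach theorem, there are linear functionals $L_1,L_2$ with

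$$f_\nu(0)=L_1(\nu)+L_2(f_\nu),\qquad \|L_1\|\le\Delta,\qquad \|L_2\|\le\Delta/\eta.$$

Extend $L_2$ complex-linearly, and define

$$\Theta(t)=(t-t_0)\Big[-\frac1{\mathsf z(t)}-L_2\Big(\frac1{\,\cdot-\mathsf z(t)}\Big)\Big].$$

This function is analytic on $|t|\le t_1$ and is bounded there by $C(1+\Delta/\eta)$. Moreover, $\Theta(t_0)=-1/\mathsf z'(t_0)\ne0$.

For $t\in[0,\rho_1]$, the bracket equals $L_1(\boldsymbol\delta_{-1/\mathsf z(t)})$, so $|\Theta(t)|\le\Delta$. The maximum principle for $\log|\Theta|$ on the slit disc gives

$$c\le\Delta^{1-\bar\omega}(1+\Delta/\eta)^{\bar\omega}\le(\Delta+\eta)\,\eta^{-\bar\omega}.$$

Since $\bar\omega<1$, the claim follows. ☐

*Proof of Theorem 4.4.* Take $\nu$ from Lemma 7.1 with $\eta=n^{-1/2}$. Let $k=\lceil n^{1/3}\rceil$ and $\beta_l=l\beta_*/k$.

Move the mass at each point to its two neighboring grid points, preserving its mean. This does not increase $\|\nu\|$ and leaves $f_\nu(0)$ unchanged. It changes $f_\nu$ by $O(k^{-2})$ in $C^1(\mathcal I)$. Then discard the atom at zero and divide by $\log n$. We obtain weights $\nu_1,\dots,\nu_k$ and a function $f=f_\nu$ with

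$$\sum_l|\nu_l|\le\frac1{\log n},\qquad \|f\|_{C^1(\mathcal I)}=o(n^{-1/2}),\qquad f(0)\ge\frac{c\,n^{-\bar\omega/2}}{\log n}. \tag{7.1}$$

*Step 1: the priors.* For each sign $\pm$, define $\mathbf c\in\mathbb R^k$ by $c_l=\sqrt{\max(\pm\nu_l,0)}$. We omit the sign when an argument applies to both. For $U=[U_1,\dots,U_k]\in\mathbb R^{p\times k}$, set

$$\theta_0=U\mathbf c,\qquad \Sigma^{-1}=I+U(I-\mathbf c\mathbf c^T)U^T.$$

Give $U$ the density proportional to

$$(\det\Sigma)^{n/2}\exp\Big(-\frac n2\sum_l\|U_l\|^2/\beta_l\Big).$$

This is integrable because $\Sigma\preceq I$. The determinant cancels the normalization of the likelihood. Hence the joint law $\mathbb P_\pm$ of $(U,X,y)$ has density proportional to

$$\exp\Big\{-\frac12\Big[\|X\|_F^2+\|y\|^2+\sum_l\big(nU_l^TQ_l^{-1}U_l-2c_l\,y^TXU_l\big)\Big]\Big\},$$

where $\widehat\Sigma=X^TX/n$ and $Q_l=(\widehat\Sigma+\beta_l^{-1}I)^{-1}$. Define

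$$\chi(x)=\sum_l\frac{c_l^2\beta_l}{1+\beta_lx},\qquad \psi(x)=1-x\chi(x),\qquad V(x)=\log\psi(x)+\sum_l\log(1+\beta_lx).$$

Then $\chi_+-\chi_-=f$, and $1/2\le\psi\le1$ on $[0,\infty)$ for large $n$. Gaussian integration gives three facts.

1. Given the data, the $U_l$ are independent, with laws $\mathsf N(c_lQ_lX^Ty/n,\ Q_l/n)$. In particular, $\theta_0\sim\mathsf N(\bar\theta,\chi(\widehat\Sigma)/n)$ with $\bar\theta=X^T\chi(K)y/n$.
2. Given $X$, we have $y\sim\mathsf N(0,\psi(K)^{-1})$.
3. Relative to the standard Gaussian law $\mathbb P_0$, the law of $X$ has density proportional to $\exp(-\operatorname{Tr}V(K)/2)$.

*Step 2: a typical event.* Since $\sqrt x|V'(x)|\le Ck$, the function $X\mapsto\operatorname{Tr}V(K)$ is $Ck$-Lipschitz in Frobenius norm. By (3.4) and Jensen's inequality, the density in fact 3 has $L^2(\mathbb P_0)$ norm at most $e^{Ck^2}$. So every event $\mathcal N$ that depends only on $X$ satisfies

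$$\mathbb P_\pm(\mathcal N)\le e^{Cn^{2/3}}\,\mathbb P_0(\mathcal N)^{1/2}. \tag{7.2}$$

By the Marchenko–Pastur theorem [BS10], $\mathbb E_0\operatorname{Tr}Q_k/n$ tends to the positive solution $\gamma$ of

$$-\mathsf z(\rho_1)=\frac1{\delta\gamma}-\frac1{1+\gamma}.$$

This solution is $\gamma=\rho_1/(t_0-\rho_1)<a^{-1}-1$. Fix $\gamma'\in(\gamma,a^{-1}-1)$. The function $X\mapsto\operatorname{Tr}Q_k/n$ is $O(1/n)$-Lipschitz.

Let $T(X)$ be the sum of $\log(\psi_+/\psi_-)$ over the eigenvalues of $K$, each first projected onto $\mathcal I$. By (7.1), $\log(\psi_+/\psi_-)$ is $o(n^{-1/2})$ in $C^1(\mathcal I)$. The vector of singular values of $X$ is $1$-Lipschitz in $X$, so $T$ is $o(n^{-1/2})$-Lipschitz.

Define

$$\mathcal A=\big\{\operatorname{spec}K\subset\mathcal I,\quad \operatorname{Tr}Q_k/n\le\gamma',\quad |T-\mathbb E_0T|\le n^{-1/10}\big\}.$$

The inequalities of Section 3.3 give $\mathbb P_0(\mathcal A^c)\le Ce^{-cn^{4/5}}$. By (7.2), $\mathbb P_\pm(\mathcal A)\to1$. Fact 2 also shows that $\|y\|\le2\sqrt n$ with probability tending to one.

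*Step 3: the data do not distinguish the priors.* On $\mathcal A$, the ratio of the two densities of $X$ is a constant times $e^{-T/2}$. It is therefore a constant times $1+o(1)$. That constant tends to one, because both laws give $\mathcal A$ probability $1-o(1)$.

For $X\in\mathcal A$, the conditional laws of $y$ have commuting covariances, with eigenvalue ratios $1+o(n^{-1/2})$. Their Kullback–Leibler divergence is thus $o(1)$, uniformly on $\mathcal A$. Hence the total variation distance between the two laws of $(X,y)$ tends to zero.

*Step 4: the priors concentrate on $\mathcal P$.* By fact 1, the conditional mean of $U$ has Frobenius norm $O_P(\|\mathbf c\|)=o_P(1)$.

Let $U'$ be $U$ minus its conditional mean. Given the data, $U'^TU'$ has mean $\operatorname{diag}(\operatorname{Tr}Q_l/n)$, and each of its $k^2=o(n)$ entries has variance $O(1/n)$. Since $Q_l\preceq Q_k$, it follows that $\|U\|^2\le\gamma'+o_P(1)$.

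Therefore $\|\theta_0\|=o_P(1)$. With probability tending to one, we also have $I\preceq\Sigma^{-1}\preceq I+UU^T\preceq a^{-1}I$.

*Step 5: the risks are separated.* By Step 4, $\|\widetilde\theta\|=O_P(1)$ under both priors. Fact 1 then gives, under $\mathbb P_\pm$,

$$\|\widetilde\theta-\theta_0\|^2=R_\pm+O_P(n^{-1/2}),\qquad R_\pm\equiv\|\widetilde\theta-\bar\theta_\pm\|^2+\frac1n\operatorname{Tr}\chi_\pm(\widehat\Sigma). \tag{7.3}$$

Both $R_+$ and $R_-$ are functions of the data. Moreover,

$$\bar\theta_+-\bar\theta_-=X^Tf(K)y/n,\qquad \operatorname{Tr}f(\widehat\Sigma)=(p-n)f(0)+\operatorname{Tr}f(K).$$

By (7.1) and Step 2, under either prior,

$$R_+-R_-=\Delta_n+o_P(n^{-1/2}),\qquad \Delta_n=(p/n-1)f(0).$$

The gap $\Delta_n$ is of larger order than both $n^{-1/2}$ and $n^{-\omega/2-\varepsilon}$.

The events $E_\pm=\{|\widetilde R-R_\pm|<\Delta_n/3\}$ depend only on the data, and their intersection has vanishing probability. By Step 3,

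$$\mathbb P_+(E_+)+\mathbb P_-(E_-)\le1+o(1).$$

By (7.3), under at least one of the two priors, $\widetilde R$ misses the risk by at least $\Delta_n/4$ with probability at least $1/2-o(1)$. By Step 4, that prior gives $\mathcal P$ probability $1-o(1)$. This proves the theorem. ☐
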